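# A Quadratic Sample Barrier for the Stability of Fixed-Penalty Exact ADMM in ROAD on Random Sparse Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank-one atomic decomposition (ROAD), due to Cheng and Dai, learns a dictionary of $K$ atoms by splitting the data into $K$ column-sparse rank-one matrices. Its exact ADMM solver was reported to succeed with few training samples and one untuned penalty $\rho$. We prove that local stability forces a trade-off between these two properties.

Consider the noise-free Gaussian model of the original experiments, with fixed sparsity $S\ge2$, bounded overcompleteness and $N\ge K\log^2K$ samples. The following statements hold with probability tending to one. The ground truth is a sharp local minimizer of ROAD. Nevertheless, if $\rho\le c\sqrt K$ and $N\le cK^2/\rho$, every ADMM fixed point that represents it is unstable. If $N\le cK^{3/2}/\rho$, the algorithm has no stable fixed point at all. Conversely, if $\rho\ge C$ and $N\ge CK^2\log K/(\rho\log\rho)$, it converges locally and linearly to the ground truth.

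The sample size needed for stability is therefore $\Theta(K^2/\rho)$ when $K^\delta\le\rho\le c\sqrt K$, for any fixed $\delta>0$. For a sufficiently large constant penalty it is $K^2$, up to one logarithmic factor.

## I. Introduction

Dictionary learning seeks a factorization $Y=DX$ of $N$ training samples, where $D$ has $K$ unit columns and $X$ is sparse. Most algorithms update the two factors in turn. ROAD [1] instead optimizes over the $K$ rank-one terms of the product, using the alternating direction method of multipliers (ADMM).

Two solvers are given in [1]. The convergence theorem there concerns an inexact ADMM, which is slow and has an error floor in the reported tests. All comparisons with other methods use an exact ADMM with $\rho=10$. They support the two main practical claims of [1]: ROAD needs few samples, and it needs no tuning.

One line of earlier work concerns the objective, which is equivalent to $\ell_1$ dictionary learning. Gribonval and Schnass [2] showed that an incoherent basis is a local minimizer from a nearly linear number of samples. Geng, Wang and Wright [3] proved local correctness for overcomplete dictionaries. These results do not say whether a given solver can remain at the minimizer.

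A second line concerns non-convex ADMM. The guarantees in [4], [5] require a smooth block, which exact ROAD lacks. Xie, Yang and Li [6] prove local convergence for a class of polyhedral composite problems with a large penalty. Lin, Yang, Chen and Ma [7] allow two nonsmooth blocks and prove convergence for all sufficiently large penalties under a subtransversality condition. They also design a loss on a Stiefel manifold for which one starting point fails for every large penalty. Grussler and Giselsson [8] observe that rank-constrained splitting can lose its fixed points when the step is too large.

However, these works do not relate the penalty to the number of training samples, and their counterexamples do not describe typical data. In this paper we determine that relation for exact ROAD, on the random model of [1] and for penalties up to order $\sqrt K$. The main contributions are as follows. The first two items assume fixed sparsity $S\ge2$, bounded overcompleteness and $N\ge K\log^2K$.

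- **A lower bound.** If $\rho\le c\sqrt K$, stability of the ground truth requires $N>cK^2/\rho$, whichever Lagrange multipliers are used. The solver is the obstacle: with $K\log^2K$ samples the ground truth is already a sharp local minimizer and, for $\rho\ge C$, a fixed point.
- **A matching upper bound.** If $\rho\ge C$, then $CK^2\log K/(\rho\log\rho)$ samples suffice for local linear convergence.
- **A bound for all fixed points.** For any data that are not essentially clustered, no fixed point is stable unless $\rho\|Y\|_{2,1}$ is at least of order $K^{3/2}$.

The results on random data are asymptotic, so they do not contradict the synthetic tests of [1], where $K\le64$. Section III-A explains what instability does and does not imply.

Section II recalls the algorithm and defines stability. Section III states the results. Section IV linearizes the iteration and proves the bound for arbitrary data. Section V treats random data, and Section VI concludes.

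### A. Notation

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or of a tuple of matrices, and the operator norm of a single matrix or linear map. We write $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ for the Frobenius norm, the nuclear norm and the largest absolute entry. The norm $\|Z\|_{2,1}$ is the sum of the lengths of the columns $Z_{:,n}$. The columns of $Y$ and $\Lambda$ are $y_n$ and $\lambda_n$. Throughout,
$$\omega=(K+2)^{-1/2}.$$

## II. Background

### A. Exact ADMM for ROAD

For $Y\in\mathbb R^{M\times N}$, the noise-free ROAD problem is
$$\min\ \sum_{k=1}^K\|Z_k\|_{2,1}\quad\text{s.t.}\quad\sum_kZ_k=Y,\quad\operatorname{rank}Z_k\le1.\tag{1}$$

Consider tuples $s=(s_{1,k};s_{2,k};s_3)$ of $2K+1$ matrices of size $M\times N$. Let $\mathcal L$ be the subspace of tuples of the form $(Z_k;Z_k;\sum_kZ_k)$. Let $\Pi_{\mathcal L}$ and $\Pi_\perp$ be the orthogonal projections onto $\mathcal L$ and $\mathcal L^\perp$.

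Define $p(s)=(P_k;Q_k;Y)$ as follows. The matrix $P_k$ minimizes $\|P\|_{2,1}+\frac\rho2\|P-s_{1,k}\|_F^2$. The matrix $Q_k$ is a best approximation of $s_{2,k}$ of rank at most one, with ties broken by any fixed rule.

The exact ADMM of [1, Sec. IV-B] is
$$p^{l+1}=p(a^l+\mu^l),\qquad a^{l+1}=\Pi_{\mathcal L}(p^{l+1}-\mu^l),\qquad\mu^{l+1}=\mu^l+a^{l+1}-p^{l+1}.$$
In the notation of [1], $P_k$ and $Q_k$ are $X_{1,k}$ and $X_{2,k}$, the tuple $a^l\in\mathcal L$ is built from the $X_{3,k}$, and $\mu^l$ collects the scaled multipliers.

After one step, $\mu^l\in\mathcal L^\perp$. From then on $s^l=a^l+\mu^l$ determines the state, and $s^{l+1}=F(s^l)$ with
$$F(s)=\Pi_{\mathcal L}\,p(s)+\Pi_\perp\big(s-p(s)\big).\tag{2}$$
This is the familiar Douglas–Rachford form of ADMM [5].

### B. Fixed Points and Stability

By (2), $\bar s$ is fixed exactly when $p(\bar s)\in\mathcal L$ and $\bar s-p(\bar s)\in\mathcal L^\perp$. Every fixed point therefore has the form
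$$\bar s=(Z_k+G_k/\rho;\ Z_k+H_k/\rho;\ Y-\Lambda/\rho),\qquad Z_k=d_kx_k^T,\quad\|d_k\|=1,$$
where
$$\sum_kZ_k=Y,\quad G_k+H_k=\Lambda,\quad G_k\in\partial\|Z_k\|_{2,1},\quad d_k^TH_k=0,\quad H_kx_k=0,\tag{3}$$
and $\|H_k\|\le\rho\|x_k\|$. Conversely, (3) defines a fixed point whenever
$$\|H_k\|<\rho\|x_k\|\quad\text{for all }k.\tag{4}$$

Let $\Omega_k$ be the support of $x_k$, let $\hat H_k=(H_k)_{:,\Omega_k}$, and let $\Pi_k=I-d_kd_k^T$. For $n\in\Omega_k$ we have $(G_k)_{:,n}=\operatorname{sgn}(x_{kn})d_k$, so
$$d_k^T\lambda_n=\operatorname{sgn}(x_{kn}),\qquad\|\lambda_n\|^2=1+\|(H_k)_{:,n}\|^2.\tag{5}$$

**Definition 1.** A fixed point is *stable* if there is a constant $\gamma$ such that, for all $s$ in some open neighbourhood of it,
$$\|F^l(s)-s\|\le\gamma\operatorname{dist}(s,\operatorname{Fix}F)\quad\text{for all }l\ge1.$$
Otherwise it is *unstable*.

Stability does not demand convergence, and $\gamma$ may depend on the instance. It holds with $\gamma=2$ for any nonexpansive map, as in convex ADMM. It also follows from a local linear convergence estimate
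$$\|F^l(s)-s^\infty\|\le\gamma'q^l\operatorname{dist}(s,\operatorname{Fix}F),\qquad l\ge0,\quad q<1.\tag{6}$$

**Definition 2.** A fixed point is *regular* if (4) holds and $\|(G_k)_{:,n}\|<1$ whenever $n\notin\Omega_k$. The map $F$ is smooth near such a point. A regular fixed point is *linearly unstable* if the Jacobian $F'$ has an eigenvalue of modulus greater than one.

### C. The Data Model

We use the model of [1, Sec. V-A]. The columns of $D\in\mathbb R^{M\times K}$ are independent normalized Gaussian vectors. The columns of $X\in\mathbb R^{K\times N}$ are independent. Each has a uniformly random support of size $S$ and standard Gaussian nonzero entries. The data are $Y=DX$.

The *ground truth* is $Z_k=D_{:,k}X_{k,:}$. A fixed point with these $Z_k$, up to relabelling, is called *true*. The multipliers of a true fixed point are in general not unique.

We fix $S\ge2$ and $\kappa\ge1$, and let $K\to\infty$ with
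$$M\le K\le\kappa M,\qquad N\ge K\log^2K.\tag{7}$$
The penalty $\rho>0$ may depend on $K$. Constants $c,C>0$, and those implicit in $O(\cdot)$, depend only on $S$ and $\kappa$ unless stated otherwise.

## III. Sample Complexity of Exact ADMM

Call $Y$ *$\epsilon$-clustered* if there are $K$ unit vectors and a subspace of dimension at most $\epsilon K$ with the following property: each $y_n$ either lies in the subspace, or satisfies $|d^Ty_n|\ge(1-\epsilon)\|y_n\|$ for one of the unit vectors $d$.

**Theorem 1.** *Let $0<\epsilon<1$, and let $Y$ be any matrix that is not $\epsilon$-clustered. If*
$$4\rho\|Y\|_{2,1}\le\epsilon^2K^{3/2},$$
*then every fixed point is unstable, and every regular one is linearly unstable.*

**Theorem 2.** *There are $c_*,C_*>0$, depending only on $S$ and $\kappa$, such that the following hold with probability $1-o(1)$ in the model of Section II-C.*

*(a) The ground truth is a sharp local minimizer of (1): nearby on the feasible set, the objective grows at least linearly with the distance. If $\rho\ge C_*$, a regular true fixed point exists.*

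*(b) If $\rho\le c_*\sqrt K$ and $N\le c_*K^2/\rho$, then every true fixed point is unstable, and every regular true fixed point is linearly unstable.*

*(c) If $N\le c_*K^{3/2}/\rho$, then every fixed point is unstable, and every regular one is linearly unstable.*

*(d) If $\rho\ge C_*$ and*
$$N\ge C_*\,\frac{K^2}{\rho}\cdot\frac{\log K}{\log\rho},$$
*then some regular true fixed point has a neighbourhood in which (6) holds, with $s^\infty$ a true fixed point depending on $s$. In particular it is stable.*

### A. Discussion: What Instability Means

The next proposition collects standard facts. Its second part is Hadamard's cone argument.

**Proposition 3.** *A stable regular fixed point is not linearly unstable. A linearly unstable fixed point has a neighbourhood that almost every orbit starting in it leaves.*

*Proof.* Apply Definition 1 to $s=\bar s+\delta h$ and let $\delta\to0$. This gives $\|(F')^l-I\|\le\gamma$ for all $l$, which proves the first claim.

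For the second, split the space into the spectral subspaces of $F'$ for $|z|>1$ and for $|z|\le1$. Choose norms in which $F'$ expands the first by at least $q_1$ and the second by at most $q_2$, with $q_1>q_2>1$. In a small ball, $F-F'$ has an arbitrarily small Lipschitz constant.

Consider two distinct orbits that stay in the ball. If the first component of their difference were at least as large as the second, it would remain so and grow geometrically, which is impossible. The starting points of such orbits therefore lie on a Lipschitz graph over the second subspace. This graph is a null set. ∎

Thus (b) rules out (6) at every true fixed point, and near regular ones it shows that almost every small perturbation is amplified. It does not exclude orbits that land on one of these null sets or approach a non-regular fixed point. We make no claim about their global basins.

### B. Discussion: Why the Barrier Is Quadratic

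The following picture is informal and is not used in the proofs. The data residual is shared among $K$ blocks, as in the sharing form of ADMM [9, Sec. 7.3]. Each nonzero coefficient therefore oscillates against its multiplier, with frequency about $K^{-1/2}$ and damping only about $1/K$.

When a coefficient moves, its atom tilts, and the tilt lowers the Lagrangian. This acts as negative damping, of total size about $1/\rho$ per atom. The total negative damping $K/\rho$ must be absorbed by the total positive damping $NS/K$. Lemma 9 turns this balance into an estimate for a sum of eigenvalues.

## IV. Linearization of Exact ADMM

Linearizing Douglas–Rachford along active manifolds is a known technique in the convex case [10]. Here it leads to a symmetric quadratic eigenvalue problem of the kind studied for damped vibrations [11], with indefinite damping.

### A. The Derivative

Fix a fixed point satisfying (4). Let $\mathcal K$ be the closed convex cone of tuples $v=(P_k;Q_k;0)$ such that:

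- $Q_k=d_k\xi_k^T+u_kx_k^T$ for some $\xi_k\in\mathbb R^N$ and $u_k\perp d_k$;
- for $n\notin\Omega_k$, the column $(P_k)_{:,n}$ is a nonnegative multiple of $(G_k)_{:,n}$ if the latter has length one, and is zero otherwise.

Let $\mathcal V$ be the span of $\mathcal K$. At a regular fixed point, $\mathcal K=\mathcal V$. Define symmetric operators $\mathcal C$ and $\mathcal B$ on $\mathcal V$ by
$$\langle v,\mathcal Cv\rangle=\frac1\rho\sum_k\sum_{n\in\Omega_k}\frac{\|\Pi_k(P_k)_{:,n}\|^2}{|x_{kn}|}-\frac2\rho\sum_ku_k^TH_k\xi_k\tag{8}$$
and $\langle v,\mathcal Bv\rangle=\|\Pi_\perp v\|^2$. Write $\mathcal C=\mathcal C^P+\mathcal C^Q$ for the two terms of (8). Then $\mathcal C^P\succeq0$, and $\|\mathcal C^Q\|<1$ by (4). Hence $I+\mathcal C\succ0$.

The point of $\mathcal L$ nearest to $v$ has $k$-th matrix $\frac12(P_k+Q_k)-\frac{\omega^2}2\sum_j(P_j+Q_j)$. Substituting gives
$$\langle v,\mathcal Bv\rangle=\frac12\sum_k\|P_k-Q_k\|_F^2+\omega^2\|\mathcal Av\|_F^2,\qquad\mathcal Av=\frac1{\sqrt2}\sum_k(P_k+Q_k).\tag{9}$$
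Finally, put
$$\mathcal M(\tau)=\mathcal C+\tau(I-\mathcal B)+\tau^{-1}\mathcal B.$$

**Lemma 4.** *Under (4), the map $p$ is Lipschitz near $\bar s$. Its directional derivative at $\bar s$ is*
$$p'(h)=\arg\min_{v\in\mathcal K}\ \langle v,\mathcal Cv\rangle+\|v-h\|^2.\tag{10}$$
*If $\bar s$ is regular, then $z\notin\{0,1\}$ is an eigenvalue of $F'$ if and only if $\mathcal M(1-1/z)$ is singular.*

*Proof.* The map $s_{1,k}\mapsto P_k$ sends a column $w$ to $(1-1/(\rho\|w\|))_+w$. For $n\in\Omega_k$, its derivative is $(I+\Pi_k/(\rho|x_{kn}|))^{-1}$. For $n\notin\Omega_k$, its directional derivative is zero if $\|(G_k)_{:,n}\|<1$, and otherwise is the projection onto the ray through $(G_k)_{:,n}$. These formulas agree with (10).

By (4), the top singular value of $Z_k+H_k/\rho$ is simple, so the rank-one projection is smooth nearby. A perturbation $h_{2,k}$ splits as $d_k\xi^T+ux_k^T+\dot H/\rho$. Differentiating $d_k^TH_k=0$ and $H_kx_k=0$ gives $d_k^T\dot H=-u^TH_k$ and $\dot Hx_k=-H_k\xi$. Hence, for every tangent matrix,
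$$\langle\dot H,\ d_k\tilde\xi^T+\tilde ux_k^T\rangle=-u^TH_k\tilde\xi-\tilde u^TH_k\xi.$$
This is the optimality condition of (10) in $Q_k$.

Now let $v=p'(h)$ and $\tau=1-1/z$. Project the derivative of (2) onto $\mathcal L$ and $\mathcal L^\perp$. The equation $F'(h)=zh$ is then equivalent to
$$h=v-\tau\Pi_{\mathcal L}v-\tau^{-1}\Pi_\perp v.\tag{11}$$
At a regular point, $v=p'(h)$ means that $v\in\mathcal V$ and that $h-v$ projects onto $\mathcal V$ as $\mathcal Cv$. Given (11), this says $\mathcal M(\tau)v=0$. Also $h=0$ if and only if $v=0$. ∎

### B. Real Unstable Modes

**Lemma 5.** *Suppose that $\bar s$ is stable with all $x_k\ne0$, or that it is regular and not linearly unstable. Then (4) holds, and with $\eta=4\rho\omega$,*
$$\|\hat H_k\|^2\le\eta\|x_k\|_1+\eta^2\|x_k\|^2\quad\text{for all }k.\tag{12}$$

*Proof.* Suppose $\|H_k\|=\rho\|x_k\|>0$. An arbitrarily small increase of a top singular value of $H_k$ then makes $Q_k$ jump to a matrix orthogonal to $Z_k$. We have $F(s)=\Pi_\perp s+(\Pi_{\mathcal L}-\Pi_\perp)p(s)$, and $\Pi_{\mathcal L}-\Pi_\perp$ is an isometry. So $F$ is discontinuous at $\bar s$, which excludes stability. This proves (4).

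Let $\phi(\tau)$ be the minimum of $\langle v,\mathcal M(\tau)v\rangle$ over unit vectors $v\in\mathcal K$. It is continuous, and $\phi(1)>0$. We claim that $\phi(\omega)\ge0$.

Otherwise $\phi(\tau)=0$ for some $\tau\in(\omega,1)$. A minimizer $v$ then minimizes the quadratic form over the whole convex cone, so $\langle\mathcal M(\tau)v,w-v\rangle\ge0$ for all $w\in\mathcal K$. With $h$ given by (11), this is the optimality condition of the strictly convex problem (10). Hence $p'(h)=v$, $h\neq0$, and $F'(h)=zh$ with $z=1/(1-\tau)>1$.

At a regular point this is linear instability. In general, local Lipschitz continuity gives $F^l(\bar s+\delta h)=\bar s+\delta z^lh+o(\delta)$ as $\delta\downarrow0$, for each $l$. This contradicts stability and proves the claim.

Now test $\mathcal M(\omega)$ on a single atom. Take $P_k=Q_k=d_k\xi^T+ux_k^T$, with $\xi$ supported in $\Omega_k$, and set all other components to zero. By (9), $\langle v,\mathcal Bv\rangle=\omega^2\|v\|^2$. Therefore
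$$0\le\rho\langle v,\mathcal M(\omega)v\rangle\le(\|x_k\|_1+\eta\|x_k\|^2)\|u\|^2-2u^TH_k\xi+\eta\|\xi\|^2.$$
This holds for all such $\xi$ and all $u\perp d_k$, which gives (12). ∎

### C. Proof of Theorem 1

Suppose that some fixed point is stable, or is regular and not linearly unstable. We show that $Y$ is $\epsilon$-clustered.

By (5),
$$\sum_k|x_{kn}|=\lambda_n^Ty_n\le\|\lambda_n\|\|y_n\|.\tag{13}$$
Also $\|y_n\|^2\le\big(\sum_k|x_{kn}|\big)\max_k|d_k^Ty_n|$. Together these give
$$\|\lambda_n\|\le\frac1{1-\epsilon}\quad\Longrightarrow\quad\max_k|d_k^Ty_n|\ge(1-\epsilon)\|y_n\|.\tag{14}$$
If some $x_k=0$, then $H_k=0$ and $\Lambda=G_k$. Every $\lambda_n$ then has length at most one, and (14) finishes the proof.

Otherwise let $\beta_k=\max_{n\in\Omega_k}\|\lambda_n\|\ge1$. By (5) and (12), $\beta_k\le1+\eta\|x_k\|_1$. Dividing by $\beta_k$, summing over $k$ and using (13),
$$\sum_k\Big(1-\frac1{\beta_k}\Big)\le\eta\sum_k\sum_{n\in\Omega_k}\frac{|x_{kn}|}{\|\lambda_n\|}\le\eta\|Y\|_{2,1}\le\epsilon^2K.$$
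So at most $\epsilon K$ atoms have $\beta_k>1/(1-\epsilon)$. A sample that uses only these atoms lies in their span. Every other sample satisfies the hypothesis of (14). ∎

## V. Proof of Theorem 2

From now on, $d_k$ and $x_k^T$ are the columns of $D$ and the rows of $X$. Put
$$m=\frac{NS}K,\qquad t=\max_{j\ne k}|\Omega_j\cap\Omega_k|,\qquad J=\operatorname{sgn}(X),$$
and write $JX^T=\operatorname{diag}(\|x_k\|_1)+\Psi$.

### A. Properties of the Data

**Lemma 6.** *With probability $1-o(1)$, uniformly in $j\ne k$:*

1. *$\|D\|\le C$ and $|d_j^Td_k|=o(1)$;*
2. *$|\Omega_k|$, $\|x_k\|^2$ and $\sqrt{\pi/2}\,\|x_k\|_1$ all equal $(1+o(1))m$;*
3. *$\sum_{n\in\Omega_j\cap\Omega_k}(1+x_{kn}^2)=o(m)$, and in particular $t=o(m)$;*
4. *$\|\Psi\|\le m/2$;*
5. *at least $cN$ samples are balanced, meaning that all their nonzero coefficients have magnitude in $[\frac12,2]$.*

*Proof.* Item 1 consists of standard Gaussian estimates [12]. Item 2 follows from the scalar Bernstein inequality and a union bound, since $m\ge\log^2K$. Item 5 is the law of large numbers.

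For item 3, a sample uses both atoms with probability at most $S^2/K^2$. The exponential of one quarter of the sum therefore has mean at most $e^{Cm/K}$. By Markov's inequality and a union bound, all the sums are $O(m/K+\log K)=o(m)$.

For item 4 we use the matrix Bernstein inequality [13, Thm. 1.6]. Let $E_n$ be independent centred $K\times K$ matrices with $\|E_n\|\le r$, and suppose that $\sum\mathbb EE_nE_n^T$ and $\sum\mathbb EE_n^TE_n$ have norm at most $\sigma^2$. Then
$$\Pr\Big(\Big\|\sum_n E_n\Big\|\ge a\Big)\le2K\exp\Big(-\frac{a^2/2}{\sigma^2+ra/3}\Big).$$
Let $E_n$ be the off-diagonal part of $J_{:,n}X_{:,n}^T$, replaced by zero if $\|X_{:,n}\|_\infty>2\sqrt{\log N}$. With probability $1-o(1)$ no replacement occurs. Each $E_n$ is centred by sign symmetry, and we may take $r=C\sqrt{\log N}$.

Both $E_nE_n^T$ and $E_n^TE_n$ are at most $S\|X_{:,n}\|^2$ times the coordinate projection onto the support of $X_{:,n}$. So we may take $\sigma^2=Cm$. Choosing $a=m/2$ proves item 4, because $m/\sqrt{\log N}\ge c\log^{3/2}K$ by (7). ∎

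We work on this event and take $K$ large. Items 2 and 4 give $\|(JX^T)^{-1}\|\le4/m$. The Cauchy–Schwarz inequality gives $\|X\|^2\le S\max_k\|x_k\|^2\le Cm$.

Let $W$ be any matrix supported in the support of $X$. Let $W^{(k)}$ be its submatrix with rows $j\ne k$ and columns in $\Omega_k$. The squared norm of a matrix is at most the product of its largest absolute row and column sums. Hence
$$\|W\|\le C\sqrt m\,\|W\|_\infty,\qquad\|W^{(k)}\|\le C\sqrt t\,\|W\|_\infty.\tag{15}$$

The space $\mathcal V$ and the operators $\mathcal A,\mathcal B$ of a regular true fixed point depend only on $D$ and $X$. We use them from now on. Split $\mathcal V$ orthogonally into three parts:

- $\mathcal V_1$ consists of the tuples with $P_k=Q_k=d_k\xi_k^T/\sqrt2$, where $\xi_k$ is supported in $\Omega_k$.
- $\mathcal V_2$ consists of the tuples with $P_k=Q_k=u_kx_k^T/(\sqrt2\|x_k\|)$, where $u_k\perp d_k$.
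- $\mathcal V_3$ is the orthogonal complement of $\mathcal V_1\oplus\mathcal V_2$.

With these normalizations, $(\xi_k)$ and $(u_k)$ are isometric coordinates, and $\dim\mathcal V_1=NS$. Subscripts on operators denote the corresponding blocks.

**Lemma 7.** *We have $\|\mathcal A\|\le C$, $\mathcal A_1^T\mathcal A_1=I+o(1)$ and $\|\mathcal A_2^T\mathcal A_1\|_F^2\le SK$. Moreover, $\mathcal B_{33}\succeq\frac12I$ and $\mathcal B\succeq c\omega^2I$.*

*Proof.* In each column position at most $S$ of the $P_k$ are nonzero. Together with $\|D\|\le C$, $\|X\|^2\le Cm$ and item 2, this bounds $\mathcal A$.

Let $\bar X$ be $X$ with its rows normalized. Let $\Xi$ have rows $\xi_k^T$, and let $U$ have columns $u_k$. Then $\mathcal A_1\Xi=D\Xi$ and $\mathcal A_2U=U\bar X$. Item 1 gives $\mathcal A_1^T\mathcal A_1=I+o(1)$. Summing over the coordinate basis of $\mathcal V_1$,
$$\|\mathcal A_2^T\mathcal A_1\|_F^2=\sum_j\sum_{n\in\Omega_j}\sum_k\|\Pi_kd_j\|^2\bar X_{kn}^2\le SK.$$

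By Cauchy–Schwarz, item 3 and $d_k^Tu_k=0$,
$$|\langle D\Xi,U\bar X\rangle|\le\sqrt S\,\|\Xi\|_F\Big(\sum_{j\ne k}(d_j^Tu_k)^2\sum_{n\in\Omega_j\cap\Omega_k}\bar X_{kn}^2\Big)^{1/2}=o(1)\|\Xi\|_F\|U\|_F.$$
Also $\|X^Tw\|\ge\|JX^Tw\|/\|J\|\ge c\sqrt m\|w\|$ for all $w$, so $\|U\bar X\|_F\ge c\|U\|_F$. Thus $\|\mathcal Av\|_F\ge c\|v\|$ on $\mathcal V_1\oplus\mathcal V_2$.

Let $v\in\mathcal V_3$, and let $T_k$ be $Q_k$ with its columns outside $\Omega_k$ set to zero. Then $(T_k;T_k;0)\in\mathcal V_1\oplus\mathcal V_2$. Orthogonality to $v$ gives
$$\sum_k\langle P_k,Q_k\rangle=\sum_k\langle P_k,T_k\rangle=-\sum_k\|T_k\|_F^2\le0.$$
So the first term of (9) is at least $\frac12\|v\|^2$ on $\mathcal V_3$.

For general $v$, that term depends only on the component $v_3\in\mathcal V_3$. Hence $\langle v,\mathcal Bv\rangle\ge\frac12\|v_3\|^2+\omega^2\|\mathcal Av\|_F^2\ge c\omega^2\|v\|^2$. ∎

### B. A Multiplier at the Ground Truth

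Dual certificates are the usual route to local identifiability [2], [3]. We need one with control of two operator norms.

**Lemma 8.** *There are $\Lambda,G_k,H_k$ satisfying (3) at the ground truth such that $\|(G_k)_{:,n}\|\le\frac12$ for $n\notin\Omega_k$, and*
$$\|H_k\|^2\le Cm,\qquad\|\hat H_k\|^2\le Ct.$$

*Proof.* For $W$ supported in the support of $X$, define linearly in $W$
$$r_k=\Pi_kDWx_k,\qquad R=[r_1,\dots,r_K],\qquad U=R(JX^T)^{-1},\qquad\Lambda=DW-UJ.$$
Then $\Lambda x_k=DWx_k-r_k$, so $\Pi_k\Lambda x_k=0$.

Suppose $\|W\|_\infty\le2$. We have $R=DWX^T-D\operatorname{diag}(d_k^TDWx_k)$, so (15) gives $\|R\|\le Cm$ and $\|U\|\le C$. Since $\Pi_kd_k=0$, (15) also gives $\|\Pi_kDW_{:,\Omega_k}\|\le C\sqrt t$. Hence $\|r_k\|\le C\sqrt{tm}$. Applying (15) to $J$ gives $\|\Psi_{:,k}\|\le C\sqrt{tm}$.

The $k$-th column of the identity $UJX^T=R$ reads $\|x_k\|_1U_{:,k}=r_k-U\Psi_{:,k}$. Therefore every column of $U$, and hence of $UJ$, has length at most $C\sqrt{t/m}=o(1)$. It follows that
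$$\|\Lambda\|\le C\sqrt m,\qquad\|\Pi_k\Lambda_{:,\Omega_k}\|\le C\sqrt t,\qquad\|D^T\Lambda-W\|_\infty=o(1).$$

Consider the linear map that sends $W$ to the restriction of $D^T\Lambda$ to the support of $X$. By the last estimate it is $I+o(1)$ with respect to the entrywise maximum norm. So some $W$ with $\|W\|_\infty\le2$ is sent to $J$. For this $W$, the entries of $D^T\Lambda$ off the support are $o(1)$. Take $G_k=d_kd_k^T\Lambda$ and $H_k=\Pi_k\Lambda$. ∎

*Proof of Theorem 2(a).* For $\rho\ge C_*$, the multipliers of Lemma 8 satisfy (4) and define a regular true fixed point.

For sharpness, let $(Z_k+\Delta_k)$ be feasible, with $\Delta=(\Delta_k)$ small. Split $\Delta=\Delta^{\rm on}+\Delta^{\rm off}$ according to whether $n\in\Omega_k$. In this argument only, implicit constants depend on the instance.

The tuple $(\Delta_k^{\rm on};\Delta_k;0)$ is within $O(\|\Delta\|^2)$ of $\mathcal V$ and within $\|\Delta^{\rm off}\|$ of $\mathcal L$. By Lemma 7, $\mathcal V\cap\mathcal L=\{0\}$. Hence $\|\Delta\|=O(\|\Delta^{\rm off}\|)$.

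The objective increases by at least $\sum_k\langle G_k,\Delta_k\rangle+\frac12\|\Delta^{\rm off}\|$. Since $\sum_k\Delta_k=0$, the first term equals $-\sum_k\langle H_k,\Delta_k\rangle$. This is $O(\|\Delta\|^2)$, because $H_k$ is normal to the rank-one manifold at $Z_k$. ∎

### C. Oscillatory Unstable Modes

Consider the annular sector
$$\mathcal U=\{\tau\in\mathbb C:\ \omega/10<|\tau|<10\omega,\ |\arg\tau|<3\pi/4\}.$$

**Lemma 9.** *Let $\rho\le c_*\sqrt K$ with $c_*$ sufficiently small. At any regular true fixed point that is not linearly unstable, $\det\mathcal M$ has exactly $2NS$ zeros $\tau_i$ in $\mathcal U$, counted with multiplicity, and*
$$\sum_i\operatorname{Re}\tau_i\ge\frac{cK}\rho-\frac{CN}K.\tag{16}$$
*The constants $c$ and $C$ do not depend on $c_*$.*

*Proof.* **Step 1: the penalty is bounded below.** Each sample uses $S\ge2$ nearly orthonormal atoms. By (5), $\|\lambda_n\|^2\ge3/2$ for every $n$. Every column of $H_k=\Lambda-G_k$ thus has length at least $1/5$. Hence
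$$\rho^2\|x_k\|^2\ge\|H_k\|^2\ge\frac N{25M}\ge\frac N{25K},$$
so $\rho\ge c$. Put $\alpha=\sqrt{\rho\omega}$. Then $\alpha^2\le c_*$ and $\omega\le C\alpha^2$.

**Step 2: the curvature blocks.** From (8), in the isometric coordinates,
$$\mathcal C_{11}=0,\qquad\mathcal C_{21}=-\bigoplus_k\frac{\hat H_k}{2\rho\|x_k\|},\qquad\mathcal C_{22}=\bigoplus_k\frac{\|x_k\|_1}{2\rho\|x_k\|^2}\,I.$$
The eigenvalues of $\mathcal C_{22}$ lie between $c/\rho$ and $C/\rho$. Define
$$\mathcal T=\mathcal C_{22}^{-1/2}\mathcal C_{21},\qquad\Sigma=\mathcal T^T\mathcal T=\bigoplus_k\frac{\hat H_k^T\hat H_k}{2\rho\|x_k\|_1}.$$
By (5), every column of $\hat H_k$ has squared length at least $1/2$. Lemma 5 applies with $\eta=4\alpha^2$. These two facts give
$$\operatorname{tr}\Sigma\ge cK/\rho,\qquad\|\Sigma\|\le2\omega(1+C\alpha^2)\le3\omega.\tag{17}$$

For $v\in\mathcal V_1$, the vector $\mathcal Cv$ has the form $(0;w_kx_k^T;0)$ with $w_k\perp d_k$. Its components in $\mathcal V_2$ and $\mathcal V_3$ have equal length. Hence
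$$\sqrt\omega\,\|\mathcal C_{31}v\|=\sqrt\omega\,\|\mathcal C_{21}v\|\le C\sqrt{\omega/\rho}\,\|\mathcal Tv\|\le C\alpha\|\mathcal Tv\|.\tag{18}$$

The operator $\mathcal C^P$ sends $P_k=ux_k^T$ to $u\operatorname{sgn}(x_k)^T/\rho$ when $u\perp d_k$. Its norm on $\mathcal V_2$ is therefore $O(1)$. Since $\|\mathcal C^Q\|<1$, we get $\|\mathcal C_{32}\|\le C$.

**Step 3: elimination of $\mathcal V_2$ and $\mathcal V_3$.** All estimates in this step are uniform for $\tau$ in the closure of $\mathcal U$.

For a complex unit vector $v$, the number $v^*(\mathcal C^P_{33}+\tau^{-1}\mathcal B_{33})v$ has the form $g+b/\tau$ with $g\ge0$ and $b\ge\frac12$. As $|\arg\tau|\le3\pi/4$, its modulus is at least $c/\omega$. The rest of $\mathcal M_{33}$ has norm at most $2$. Hence $\|\mathcal M_{33}^{-1}\|\le C\omega$.

Let $\theta=(\tau^{-1}-\tau)\omega^2=O(\omega)$. By (9), in operator norm,
$$\mathcal M_{11}=\tau I+\tau^{-1}\mathcal B_{11}+O(\omega^3),\qquad\mathcal M_{22}=\mathcal C_{22}+O(\omega),\qquad\mathcal M_{32}=O(1),$$
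$$\mathcal M_{21}=\mathcal C_{21}+\theta\mathcal A_2^T\mathcal A_1,\qquad\mathcal M_{31}=\mathcal C_{31}+O(\omega).$$

Let the index $r$ stand for $\mathcal V_2\oplus\mathcal V_3$, and put $\Gamma=\operatorname{diag}(\mathcal C_{22}^{-1/2},\sqrt\omega I)$. Then
$$\Gamma\mathcal M_{rr}\Gamma=\operatorname{diag}(I,\omega\mathcal M_{33})+O(\alpha).$$
For small $c_*$ this operator is invertible, and
$$(\Gamma\mathcal M_{rr}\Gamma)^{-1}=\operatorname{diag}\big(I,(\omega\mathcal M_{33})^{-1}\big)+O(\alpha)=O(1).\tag{19}$$

Next write
$$\Gamma\mathcal M_{r1}=\begin{pmatrix}\mathcal T\\0\end{pmatrix}+\mathcal E,\qquad\mathcal E=\begin{pmatrix}\theta\,\mathcal C_{22}^{-1/2}\mathcal A_2^T\mathcal A_1\\\sqrt\omega\,\mathcal C_{31}+O(\omega^{3/2})\end{pmatrix}.$$
Lemma 7, (17) and (18) give $\|\mathcal E\|\le C\alpha\sqrt\omega$, and
$$\|\mathcal E\|_F^2\le C\big(\rho\omega^2K+\alpha^2\operatorname{tr}\Sigma+\omega^3N\big)\le C\big(\alpha^2\operatorname{tr}\Sigma+\omega^3N\big).$$
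The last inequality uses $\rho\omega^2K=\alpha^4K/\rho$ and (17).

Since $\mathcal M$ is complex symmetric, its Schur complement on $\mathcal V_1$ is $\mathcal R=\mathcal M_{11}-\mathcal M_{r1}^T\mathcal M_{rr}^{-1}\mathcal M_{r1}$. It is analytic, and $\det\mathcal R$ has the same zeros in $\mathcal U$ as $\det\mathcal M$. Write
$$\mathcal R=\mathcal R_0+\mathcal R_1,\qquad\mathcal R_0(\tau)=\tau I+\tau^{-1}\mathcal B_{11}-\Sigma.$$
Expanding with (19),
$$\|\mathcal R_1\|\le C\big(\omega^3+\alpha\|\mathcal T\|^2+\|\mathcal T\|\|\mathcal E\|+\|\mathcal E\|^2\big)\le C\alpha\omega.\tag{20}$$
For the nuclear norm, use the same expansion together with $\|AB\|_*\le\|A\|_F\|B\|_F$ and $\|\mathcal T\|_F\|\mathcal E\|_F\le\alpha\|\mathcal T\|_F^2+\alpha^{-1}\|\mathcal E\|_F^2$. This gives
$$\|\mathcal R_1\|_*\le C\big(\omega^3N+\alpha\operatorname{tr}\Sigma+\alpha^{-1}\|\mathcal E\|_F^2\big)\le C\big(\alpha\operatorname{tr}\Sigma+\omega^2N\big).\tag{21}$$

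**Step 4: the sum of the zeros.** The zeros of $\det\mathcal R_0$ are those of the polynomial $\det(\tau^2I-\tau\Sigma+\mathcal B_{11})$. There are $2NS$ of them, and their sum is $\operatorname{tr}\Sigma$.

Let $v$ be a complex unit vector, and put $\tau=\omega\zeta$. By Lemma 7 and (17),
$$v^*\mathcal R_0v=\omega(\zeta+b/\zeta-\sigma)\quad\text{for some }b\in[\tfrac12,2],\ \sigma\in[0,3].$$
The bracket can vanish only if $\operatorname{Re}\zeta\ge0$ and $\frac16\le|\zeta|\le3$. So all zeros of $\det\mathcal R_0$ lie in $\mathcal U$. By compactness in $(\zeta,b,\sigma)$, we also have $\|\mathcal R_0^{-1}\|\le C/\omega$ on $\partial\mathcal U$.

By (20), $\|\mathcal R_0^{-1}\mathcal R_1\|\le\frac12$ on $\partial\mathcal U$ when $c_*$ is small. The power series of the logarithm therefore defines a single-valued analytic function $\ell=\operatorname{tr}\log(I+\mathcal R_0^{-1}\mathcal R_1)$ near $\partial\mathcal U$. It satisfies
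$$\det\mathcal R=e^\ell\det\mathcal R_0,\qquad|\ell|\le C\omega^{-1}\|\mathcal R_1\|_*.$$
By the argument principle, $\det\mathcal R$ has $2NS$ zeros in $\mathcal U$. The same principle with weight $\tau$, followed by integration by parts, gives
$$\sum_i\tau_i=\operatorname{tr}\Sigma-\frac1{2\pi\mathrm i}\oint_{\partial\mathcal U}\ell(\tau)\,d\tau.$$
The contour has length $O(\omega)$. By (21), the integral term has modulus at most $\frac12\operatorname{tr}\Sigma+C\omega^2N$ when $c_*$ is small. Now (17) gives (16). ∎

*Proof of Theorem 2(b).* Suppose that a regular true fixed point is not linearly unstable. By Lemma 4, each $1/(1-\tau_i)$ is an eigenvalue of $F'$, so $|1-\tau_i|\ge1$. This means
$$\operatorname{Re}\tau_i\le|\tau_i|^2/2\le50\omega^2.$$
Summing over $i$ and using (16) gives $cK/\rho\le CN/K$. This contradicts $N\le c_*K^2/\rho$ when $c_*$ is small. So every regular true fixed point is linearly unstable.

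Now suppose that some true fixed point is stable. It satisfies (4) by Lemma 5. Replace its multipliers by a convex combination of them and those of Lemma 8, with a small positive weight on the latter. Conditions (3) and (4) are preserved, and all off-support columns of the $G_k$ now have length less than one.

This produces regular true fixed points arbitrarily close to the given one. Those inside the neighbourhood of Definition 1 are themselves stable. By Proposition 3 they are not linearly unstable, a contradiction. ∎

### D. All Fixed Points

*Proof of Theorem 2(c).* We have $\|Y\|_{2,1}\le\sum_k\|x_k\|_1\le SN$. By Theorem 1, it suffices to show that $Y$ is not $\epsilon$-clustered for some constant $\epsilon>0$.

Balanced samples have length between $1/2$ and $3\sqrt S$. The projection of $Y$ onto a subspace of dimension at most $\epsilon K$ has squared Frobenius norm at most $\epsilon K\|Y\|^2\le C\epsilon N$. Such a subspace therefore contains at most $C\epsilon N$ balanced samples.

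Any $2S$ atoms are nearly orthonormal. So two balanced samples with different supports span lines at an angle of at least $c$. For small $\epsilon$, the balanced samples with $|d^Ty_n|\ge(1-\epsilon)\|y_n\|$ for a given unit vector $d$ must then share one support. Since $S\ge2$, there are at most $t$ of them.

The subspace and $K$ unit vectors thus account for at most $C\epsilon N+Kt=(C\epsilon+o(1))N$ balanced samples. For small $\epsilon$, this is fewer than item 5 of Lemma 6 provides. ∎

### E. Local Linear Convergence

*Proof of Theorem 2(d).* Let $c_1$ be a small constant, chosen in Step 1, and put $t_*=c_1\rho m/K$. Each $|\Omega_j\cap\Omega_k|$ is binomial with mean at most $Sm/K$. If $C_*$ is large in terms of $c_1$, the Chernoff bound gives
$$\Pr\big(|\Omega_j\cap\Omega_k|\ge t_*\big)\le\Big(\frac{eS}{c_1\rho}\Big)^{t_*}\le\rho^{-t_*/2}\le K^{-3}.$$
So we may assume $t\le t_*$. Let $\bar s$ be the regular true fixed point given by Lemma 8.

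**Step 1: $\mathcal C\succeq-\frac14\mathcal B$.** Let $v\in\mathcal V$, with $Q_k=d_k\xi_k^T+u_kx_k^T$ as in (8). For $n\in\Omega_k$, put $w=\Pi_k(P_k)_{:,n}$. Then $\Pi_k(P_k-Q_k)_{:,n}=w-x_{kn}u_k$. Since $\rho\ge1$,
$$\frac{\|w\|^2}{\rho|x_{kn}|}+\frac{\|w-x_{kn}u_k\|^2}{16}\ge\frac{x_{kn}^2\|u_k\|^2}{\rho|x_{kn}|+16}\ge\frac{\min(|x_{kn}|,x_{kn}^2)}{17\rho}\|u_k\|^2.$$
The minima sum over $\Omega_k$ to at least $\|x_k\|_1-|\Omega_k|/4\ge m/2$. By (8) and (9),
$$\langle v,(\mathcal C+\tfrac18\mathcal B)v\rangle\ge\frac1\rho\sum_k\Big(\frac m{34}\|u_k\|^2-2u_k^TH_k\xi_k\Big)\ge-\frac{34}{\rho m}\sum_k\|H_k\xi_k\|^2.$$

The part of $\xi_k$ outside $\Omega_k$ has length at most $\|P_k-Q_k\|_F$. By Lemmas 7 and 8,
$$\sum_k\|H_k\xi_k\|^2\le Ct\|v\|^2+Cm\sum_k\|P_k-Q_k\|_F^2\le C(Kt+m)\langle v,\mathcal Bv\rangle.$$
Hence $\mathcal C+\frac18\mathcal B\succeq-C(c_1+1/\rho)\mathcal B$. Choosing $c_1$ small and then $C_*$ large proves the claim.

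**Step 2: the spectrum.** Let $z\notin\{0,1\}$ be an eigenvalue of $F'$. By Lemma 4, $\mathcal M(\tau)v=0$ for $\tau=1-1/z$ and some complex unit vector $v$. Put $b=v^*\mathcal Bv\in(0,1]$ and $g=v^*\mathcal Cv\ge-b/4$. Then $\nu=1/\tau$ solves
$$b\nu^2+g\nu+1-b=0.$$
The roots of this real quadratic have sum at most $1/4$ and nonnegative product. So $\operatorname{Re}\nu\le1/4$, and $|z|=|\nu/(\nu-1)|<1$.

Let $\mathcal N=\mathcal V^\perp\cap\mathcal L^\perp$. The operator $p'$ is symmetric with range $\mathcal V$. By (2), both $F'$ and its transpose fix $\mathcal N$ pointwise, so $\mathcal N^\perp$ is invariant under $F'$.

If $F'h=h$, then $p'h\in\mathcal V\cap\mathcal L=\{0\}$ and $h-p'h\in\mathcal L^\perp$, so $h\in\mathcal N$. Thus $F'$ has spectral radius less than one on $\mathcal N^\perp$. It is a strict contraction there in a suitable norm.

**Step 3: the nonlinear iteration.** Adding a small $h\in\mathcal N$ to $\bar s$ changes only the multipliers, and preserves (3) and regularity. So $\bar s+h$ is a true fixed point. Since $F$ is smooth near $\bar s$, for $e\in\mathcal N^\perp$ we have
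$$F(\bar s+h+e)=\bar s+h+F'e+o(\|e\|)\quad\text{as }(h,e)\to0.$$
Along an orbit starting close to $\bar s$, the component $e$ therefore decays geometrically. The component $h$ changes by at most a constant multiple of $\|e\|$ per step. The orbit stays near $\bar s$ and converges linearly to a true fixed point.

All nearby fixed points have $e=0$. So $\|e\|=\operatorname{dist}(s,\operatorname{Fix}F)$ near $\bar s$, and (6) follows. ∎

## VI. Conclusion

On random data with fixed sparsity and bounded overcompleteness, the ROAD formulation locally identifies the ground truth from $K\log^2K$ samples. Its exact ADMM solver needs many more. For penalties up to order $\sqrt K$, stability requires on the order of $K^2/\rho$ samples. This bound is tight up to constants when $K^\delta\le\rho\le c\sqrt K$, and up to one logarithm for large constant $\rho$. No fixed penalty keeps the ground truth stable at a subquadratic sample size.

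Three questions remain open: whether the logarithm is needed for constant $\rho$, where the threshold lies for $\rho\gg\sqrt K$, and how orbits behave after leaving an unstable fixed point.
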